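# Approximation limits for the pooling problem with one quality parameter or few sources

Claude

*Autonomous unpublished manuscript*

**Abstract** The pooling problem asks for a most profitable way to blend raw materials, first in pools and then at terminals where quality bounds apply. Let Δ be the largest value, over all pools, of the smaller of the in-degree and the out-degree. Haugland showed that the problem is a linear program if Δ = 1, and strongly NP-hard with one quality parameter and two sources. This work determines how much of the linear case can be saved by approximation, in the same model of three-layer networks with node capacities and arc costs. With one quality parameter, the best ratio attainable in polynomial time is Θ(Δ), unless P = NP. For every fixed Δ ≥ 2 it is NP-hard to attain the ratio Δ − ε, even with Δ + 1 sources, and a deterministic algorithm attains O(Δ). The algorithm also has a constant ratio for two sources and any number of quality parameters. With three sources and two quality parameters, every constant ratio is NP-hard to attain, even if all in-degrees are at most two. Assuming P ≠ NP, this settles which bounds on the numbers of sources, terminals and quality parameters permit a constant ratio.

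**Keywords** Pooling problem · Network flow · Hardness of approximation · Approximation algorithm

## 1 Introduction

Refineries and other process plants often store several raw materials in one tank. All products drawn from the tank then receive the same mixture, although their quality requirements differ. The resulting bilinear flow model is the *pooling problem*, which goes back to Haverly [13].

The complexity of solving it exactly has been studied in some detail. Alfaki and Haugland [2] proved strong NP-hardness with a single pool. Haugland [11] proved it with one quality parameter and either two sources or two terminals, and also when all in-degrees or all out-degrees are at most two. He further showed that the problem is a linear program (LP) if every pool has a single entering arc or a single leaving arc. Other tractable cases, among them one pool with a bounded number of sources, appear in [4, 6, 12].

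Less is known about approximation. Dey and Gupte [8] gave an algorithm whose ratio is the number $|T|$ of terminals. They also showed that the ratio $|T|^{1-\varepsilon}$ is out of reach unless NP has randomized polynomial algorithms. The survey [14] lists these as the only known bounds, and recent work on heuristics is found in [17]. The hardness proof in [8] rests on the independent set reduction of [2], in which the numbers of sources and quality parameters grow with the graph. It therefore leaves open whether instances with few sources or one quality parameter can be solved nearly optimally. It also leaves open whether the LP case degrades gradually as the pool degrees grow.

Three results are proved here. They concern the model of [11], with profit as the objective, and $\Delta$ denotes the largest value over all pools of the smaller of the in-degree and the out-degree.

1. For all fixed $m\ge2$ and $\varepsilon>0$, the ratio $m-\varepsilon$ is NP-hard to attain with one quality parameter, $m+1$ sources and $\Delta\le m$ (Theorem 1).
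2. Every constant ratio is NP-hard to attain with three sources, two quality parameters and all in-degrees at most two (Theorem 2).
3. The ratio $O(\Delta)$ is attainable in polynomial time if the quality vectors of the sources lie on a line (Theorem 3). This covers one quality parameter, and it covers two sources.

The third result shows that the first is tight up to an absolute constant, which is large and has not been optimized. The second shows that the third fails as soon as the line is replaced by a plane. It also shows that the parallel roles of sources and terminals in [11] do not extend to approximation: three terminals permit the ratio 3, whereas three sources permit no constant ratio unless P = NP.

Section 2 contains definitions and the results taken from the literature. The two lower bounds are proved in Sects. 3 and 4, and the algorithm is developed in Sect. 5. Section 6 gives the resulting classification and some open questions.

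## 2 Preliminaries

### 2.1 Definitions

An instance has sources $S$, pools $P$, terminals $T$, arcs $A\subseteq(S\times P)\cup(P\times T)$, and quality parameters $K$. Its data are rational arc costs $c_{ij}$ of either sign, node capacities $b_i>0$, source qualities $q_s^k$, and upper quality bounds $u_t^k$. The in- and out-neighbors of pool $p$ form the sets $S_p$ and $T_p$, both assumed non-empty. The in-neighbors of terminal $t$ form the set $P_t$.

A *flow* is a vector $x\in\mathbb R_+^A$ that is conserved at the pools and sends at most $b_i$ units through each node $i$. The *composition* $y^p$ of pool $p$ is the probability vector on $S_p$ proportional to $(x_{sp})_{s\in S_p}$. It is chosen arbitrarily if the pool is unused. The quality and the unit cost of the mixture in $p$ are

$$w_p^k=\sum_{s\in S_p}q_s^ky_s^p,\qquad \kappa_p=\sum_{s\in S_p}c_{sp}y_s^p .$$

The flow is *feasible* if

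$$\sum_{p\in P_t}(w_p^k-u_t^k)\,x_{pt}\le0\qquad t\in T,\ k\in K. \tag{1}$$

Its *profit* $\pi(x)=-\sum_{(i,j)\in A}c_{ij}x_{ij}$ is the sum of the terminal profits

$$\pi_t=-\sum_{p\in P_t}(\kappa_p+c_{pt})\,x_{pt}. \tag{2}$$

**Problem 1** The POOLING PROBLEM: Find a feasible flow of maximum profit.

The maximum is denoted OPT, and it is non-negative because the zero flow is feasible. An algorithm has *ratio* $\rho$ if it always returns a feasible flow of profit at least $\mathrm{OPT}/\rho$. The encoding length of the instance is denoted $N$, and

$$\Delta=\max_{p\in P}\min\{|S_p|,|T_p|\}\le\min\{|S|,|T|\}.$$

An instance is *collinear* if the vectors $(q_s^k)_{k\in K}$, $s\in S$, lie on a line. This holds if $|K|=1$, if a single quality has both lower and upper bounds, or if $|S|\le2$.

### 2.2 Preliminary results

The first observation is known [8, 17].

**Proposition 1** *Let $\zeta$ be the largest profit of a feasible flow that uses at most one terminal. Then $\zeta$ is computable in polynomial time, and $\zeta\le\mathrm{OPT}\le|T|\zeta$.*

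*Proof* With one terminal, the problem is an LP [11, Proposition 3]. In an optimal flow, keep the compositions and delete the flow to all terminals except $t$. The result is feasible and has profit $\pi_t$, and some $t$ has $\pi_t\ge\mathrm{OPT}/|T|$. □

Both reductions start from the following problem.

**Problem 2** LABEL COVER: Given a bipartite graph $(V,V',E)$ and maps $\phi_e:\{1,\dots,n\}\to\{1,\dots,m\}$ for $e\in E$, label $V$ from $\{1,\dots,n\}$ and $V'$ from $\{1,\dots,m\}$ so as to satisfy as many edges as possible. An edge $e=(v,v')$ is satisfied if $\phi_e$ maps the label of $v$ to that of $v'$.

The largest attainable fraction of satisfied edges is the *value* of the instance, denoted val. The PCP theorem [3] and the parallel repetition theorem [16] have the following standard consequence (see [9]).

**Proposition 2** *There is a constant $\gamma\in(0,1]$ with the following property. For every integer $h\ge1$, a 3-SAT formula of length $n_0$ can be transformed in time $n_0^{O(h)}$ into a LABEL COVER instance with $n=7^h$ and $m=2^h$. Its value is 1 if the formula is satisfiable, and at most $2^{-\gamma h}$ otherwise.*

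The number of labels on $V'$ can be prescribed by hashing. This is a form of the familiar alphabet reduction (compare [15]), and a proof is included because the exact bound matters.

**Lemma 1** *For every integer $m\ge2$, a LABEL COVER instance can be transformed into one with $m$ labels on $V'$ and the same $n$, in time polynomial in $m$, the size of the instance and its numbers of labels. Value 1 is preserved, and value at most $\delta$ becomes value at most $1/m+\sqrt\delta$.*

*Proof* Let $m_0$ be the original number of labels on $V'$. By [7], there is an explicit family $\mathcal G$ of $O(m_0^2)$ maps $\{1,\dots,m_0\}\to\{1,\dots,m\}$ such that any two distinct labels collide under at most a fraction $1/m$ of the maps. Replace $V'$ by $V'\times\mathcal G$. Replace each edge $e=(v,v')$ by the edges $(v,(v',g))$, $g\in\mathcal G$, with maps $g\circ\phi_e$. Value 1 is clearly preserved.

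Assume that the original value is at most $\delta$, and fix a labeling of $V$. Let $\nu_{v'}$ be the distribution of $\phi_e(\text{label of }v)$ for a uniformly random original edge $e=(v,v')$ at $v'$. If $v'$ is drawn in proportion to its degree, then $\mathbb E\max_\beta\nu_{v'}(\beta)\le\delta$. Let $\nu_{v'g}$ be the image of $\nu_{v'}$ under a uniformly random $g\in\mathcal G$. The collision bound gives

$$\mathbb E\sum_{\beta=1}^m\Big(\nu_{v'g}(\beta)-\frac1m\Big)^2=\mathbb E\sum_{\beta=1}^m\nu_{v'g}(\beta)^2-\frac1m\le\mathbb E\sum_{\beta=1}^{m_0}\nu_{v'}(\beta)^2\le\delta .$$

The best labeling of $V'\times\mathcal G$ satisfies the fraction $\mathbb E\max_\beta\nu_{v'g}(\beta)$ of the new edges. By Jensen's inequality, this is at most $1/m+\sqrt\delta$. □

## 3 Instances with a single quality parameter

In the first reduction, every vertex becomes a pool whose quality encodes a label. A pair of labels satisfying an edge becomes a group of $H$ terminals with consecutive quality bounds. The costs penalize flow that is cleaner than required. A terminal thus takes most of its flow from the pool in $V$, and uses the pool in $V'$ to raise the quality value to its bound. This correction is cheap if both pools have the right labels. With a wrong label in $V'$, it is so expensive that at most one terminal of the group makes a profit.

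Consider a LABEL COVER instance with $m\ge2$, and an integer $H\ge4$. Put

$$R=2nH^2,\qquad Q_\beta=R^{2\beta}\ \ (1\le\beta\le m),\qquad M=RQ_m,\qquad Z=2H^2Q_m .$$

The network $D_1$ has one quality parameter, whose superscript is omitted, and the following nodes and arcs.

- The sources are $s_0,\dots,s_m$, with $q_{s_0}=0$ and $q_{s_\beta}=Q_\beta$.
- Each $v\in V$ has a pool $p_v$ fed by $s_0$ and $s_1$. The arc from source $s$ costs $-Mq_s$.
- Each $v'\in V'$ has a pool $r_{v'}$ fed by $s_1,\dots,s_m$. The arc from source $s$ costs $q_s^2-Mq_s$.
- For $e=(v,v')\in E$, $1\le\alpha\le n$ and $1\le j\le H$, there is a terminal $t=(e,\alpha,j)$ fed by $p=p_v$ and $r=r_{v'}$. With $\beta=\phi_e(\alpha)$, its data are

$$u_t=2\alpha H^2+j,\qquad b_t=Q_m/Q_\beta,\qquad c_{pt}=Mu_t-2H^2Q_\beta,\qquad c_{rt}=Mu_t+Q_\beta^2 .$$

Sources and pools have the non-binding capacity $|T|Q_m$. Note that $H^2\le u_t\le2R\le Q_1/2$ for all $t$.

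Fix a terminal $t$ as above, and write $Q=Q_\beta$. The left-hand side of (1) is

$$E_t=(w_p-u_t)x_{pt}+(w_r-u_t)x_{rt}.$$

We have $\kappa_p=-Mw_p$, and convexity gives $\kappa_r\ge w_r^2-Mw_r$. Hence (2) yields

$$\pi_t\le2H^2Q\,x_{pt}-(w_r^2+Q^2)\,x_{rt}+ME_t, \tag{3}$$

with equality if $r$ is fed by one source only.

**Lemma 2** *In $D_1$, $\mathrm{OPT}\ge(1-4/H)\,\mathrm{val}\cdot H|E|Z$.*

*Proof* Take an optimal labeling. If $v$ has label $\alpha$, give $p_v$ the quality $2\alpha H^2$, which lies in $[0,Q_1]$. If $v'$ has label $\beta$, feed $r_{v'}$ from $s_\beta$ only. For each satisfied edge $e=(v,v')$, use the $H$ terminals $(e,\alpha,j)$ where $\alpha$ is the label of $v$. Leave all other terminals unused.

At a used terminal, put

$$x_{rt}=\frac{j\,b_t}{Q-w_p}\le\frac{2Hb_t}{Q},\qquad x_{pt}=b_t-x_{rt}\ge0 .$$

Then $E_t=0$, so the flow is feasible. Equality holds in (3), and $H^2\le Q$ gives

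$$\pi_t=Z-(2H^2Q+2Q^2)x_{rt}\ge Z-8HQb_t=(1-4/H)Z .$$

Summing over the used terminals completes the proof. □

**Lemma 3** *In $D_1$, $\mathrm{OPT}\le(\mathrm{val}+1/H)\,H|E|Z$.*

*Proof* Consider a feasible flow. Give $v$ the label $\alpha$ if $|w_{p_v}-2\alpha H^2|<H^2$, and give $v'$ the label $\beta$ if $Q_\beta/R<w_{r_{v'}}<RQ_\beta$. No vertex receives two labels. Label the remaining vertices arbitrarily.

Let $t=(e,\alpha,j)$ have $\pi_t>0$. Since $t$ receives flow and $w_r\ge Q_1>u_t$, the constraint $E_t\le0$ forces $w_p\le u_t$. For $0\le\mu\le M$ we have $ME_t\le\mu E_t$, so (3) implies

$$\pi_t\le\big(2H^2Q-\mu(u_t-w_p)\big)x_{pt}-\big(w_r^2+Q^2-\mu w_r\big)x_{rt}. \tag{4}$$

Choose $\mu=2Q$. The second parenthesis becomes $(w_r-Q)^2\ge0$. It follows that $\pi_t\le2H^2Qb_t=Z$, and that $0\le u_t-w_p<H^2$. In particular, $\alpha$ is the label of $v$. The terminals of any edge therefore earn at most $HZ$ in total.

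Suppose now that $e$ is not satisfied. Then $\beta=\phi_e(\alpha)$ is not the label of $v'$, so $w_r/Q+Q/w_r\ge R$. With $\mu=RQ$, the second parenthesis in (4) is again non-negative. Hence

$$0\le u_t-w_p<2H^2/R\le1 .$$

This holds for at most one $j$, so the terminals of $e$ earn at most $Z$. The bound follows because at most $\mathrm{val}\cdot|E|$ edges are satisfied. □

**Theorem 1** *Let the integer $m\ge2$ and $0<\varepsilon<1$ be fixed. It is NP-hard to approximate the POOLING PROBLEM within the ratio $m-\varepsilon$ on instances with $|K|=1$, $|S|=m+1$, $|S_p|\le m$ for all $p\in P$, and $|P_t|=2$ for all $t\in T$. This holds even if all data are polynomially bounded integers.*

*Proof* Apply Proposition 2 and Lemma 1, and construct $D_1$. By Lemmas 2 and 3, the quotient $\mathrm{OPT}/(H|E|Z)$ is at least $1-4/H$ for a satisfiable formula, and at most $1/m+2^{-\gamma h/2}+1/H$ otherwise. An algorithm with ratio below

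$$\frac{1-4/H}{1/m+2^{-\gamma h/2}+1/H} \tag{5}$$

thus decides satisfiability. For sufficiently large constants $h$ and $H$, the quotient (5) exceeds $m-\varepsilon$. The reduction then takes polynomial time, and all data are integers of absolute value $O(|T|)$. □

**Corollary 1** *The POOLING PROBLEM with $|K|=1$ has no polynomial algorithm with constant ratio unless P = NP. For every $0<\varepsilon<1$, it has none with ratio $2^{(\log N)^{1-\varepsilon}}$ unless all problems in NP can be solved in quasi-polynomial time.*

*Proof* The first claim follows from Theorem 1. For the second, let $h=\lceil\log n_0\rceil^{\lceil1/\varepsilon\rceil}$ and $m=H=2^h$. The numbers in $D_1$ have $2^{O(h)}+O(h\log n_0)$ bits. Both $N$ and the running time of the reduction are therefore $n_0^{O(h)}$, which is quasi-polynomial. Moreover, $\log N=O(h^{1+\varepsilon})$, so $(\log N)^{1-\varepsilon}=o(h)$, while (5) is $2^{\Omega(h)}$. □

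## 4 Instances with three sources

In $D_1$, each label on $V'$ needs its own source. A second quality parameter removes this need. The pools in $V$ and $V'$ are given qualities on the two coordinate axes, and a terminal is profitable only if its vector of bounds is very close to the segment between them. This is nearly a linear equation in the reciprocals of the two qualities, and two such equations determine both labels. Equations in two unknowns were used in a related way by Feige and Reichman [10].

Consider a LABEL COVER instance with $m\le n$, and an integer $H\ge2$. Put $M=4n^2(H+2)^2$ and $\lambda_j=j/(H+1)$. The network $D_2$ has $K=\{1,2\}$ and is defined as follows.

- The sources $s_0,s_1,s_2$ have the quality vectors $(0,0)$, $(1,0)$, $(0,1)$. Arcs leaving $s_0$ cost 0, and arcs leaving $s_1$ or $s_2$ cost $-M$.
- Each $v\in V$ has a pool $p_v$ fed by $s_0$ and $s_1$. Each $v'\in V'$ has a pool $r_{v'}$ fed by $s_0$ and $s_2$.
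- For $e=(v,v')\in E$, $1\le\alpha\le n$ and $1\le j\le H$, there is a terminal $t=(e,\alpha,j)$ of capacity 1, fed by $p_v$ and $r_{v'}$. With $\beta=\phi_e(\alpha)$, its bounds are $u_t^1=\lambda_j/\alpha$ and $u_t^2=(1-\lambda_j)/\beta$. Both entering arcs cost $M(u_t^1+u_t^2)-1$.

Sources and pools have capacity $|T|$.

**Lemma 4** *In $D_2$, $\ \mathrm{val}\le\mathrm{OPT}/(H|E|)\le\mathrm{val}+n/H$.*

*Proof* Let $p_v$ and $r_{v'}$ have the quality vectors $(w,0)$ and $(0,w')$. Suppose that $t=(e,\alpha,j)$ receives $F>0$ units, of which the share $\theta$ comes from $p_v$. The constraints (1) state that

$$d_1=u_t^1-\theta w\qquad\text{and}\qquad d_2=u_t^2-(1-\theta)w'$$

are non-negative. By (2),

$$\pi_t=F\big(1-M(d_1+d_2)\big)\le1 .$$

For the lower bound, take an optimal labeling, and let each pool have the reciprocal of its label as its non-zero quality. If $e$ is satisfied and $v$ has label $\alpha$, supply $(e,\alpha,j)$ with $F=1$ and $\theta=\lambda_j$. Then $d_1=d_2=0$, so the edge earns $H$.

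For the upper bound, consider a feasible flow and a terminal with $\pi_t>0$. Then $d_1,d_2<1/M$. Both bounds at $t$ are at least $1/(n(H+1))$, so $d_k\le\eta u_t^k$, where $\eta=n(H+1)/M\le1/2$. In particular, $w,w'>0$. The identity $(u_t^1-d_1)/w+(u_t^2-d_2)/w'=1$ now gives

$$1\le\frac{u_t^1}{w}+\frac{u_t^2}{w'}\le\frac1{1-\eta}\le1+2\eta .$$

Hence the affine function

$$g(\lambda)=\frac{\lambda}{\alpha w}+\frac{1-\lambda}{\beta w'}-1$$

satisfies $0\le g(\lambda_j)\le2\eta$.

Suppose that two terminals with the same $e$ and $\alpha$ are profitable. Then the slope of $g$ is at most $2\eta(H+1)$ in absolute value, and so

$$|g(0)|,\ |g(1)|\le2\eta(H+2)<\frac1{2n}.$$

It follows that $|1/w-\alpha|<1/2$ and $|1/w'-\beta|<1/2$.

Give each vertex the label at distance less than $1/2$ from the reciprocal of its quality, if there is one, and an arbitrary label otherwise. For fixed $e$ and $\alpha$, at most one terminal is profitable, unless $\alpha$ is the label of $v$ and $e$ is satisfied. An unsatisfied edge thus earns at most $n$, and a satisfied edge at most $H+n$. □

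**Theorem 2** *The POOLING PROBLEM with $|S|=3$, $|K|=2$ and all in-degrees at most two has no polynomial algorithm with constant ratio unless P = NP. For every $0<\varepsilon<1$, it has none with ratio $2^{(\log N)^{1-\varepsilon}}$ unless all problems in NP can be solved in quasi-polynomial time.*

*Proof* Apply Proposition 2, and construct $D_2$ with $H=14^h$. This takes time $n_0^{O(h)}$. By Lemma 4, $\mathrm{OPT}/(H|E|)$ is at least 1 for a satisfiable formula, and at most $2^{-\gamma h}+2^{-h}$ otherwise. A large constant $h$ gives the first claim. The choice of $h$ in the proof of Corollary 1 gives the second. □

## 5 Degree-bounded collinear instances

It is now shown that the linear growth in Theorem 1 is the true rate. Throughout the section, the instance is collinear. After parametrizing the line, each source has a scalar quality $q_s$, and each terminal accepts the qualities in an interval $[\ell_t,u_t]\subseteq[\min_sq_s,\max_sq_s]$. Terminals whose interval is empty are deleted.

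The algorithm restricts some of the pools to one entering or one leaving arc, which makes them linear as in [11, Proposition 3]. The other pools may blend freely, but their qualities are corrected at the terminals only by flow from restricted pools. Section 5.2 shows that this loses a factor $O(\Delta)$. Section 5.3 solves the remaining problem within a constant factor.

### 5.1 Simple flows

A *path flow* $f$ assigns a value $f_{spt}\ge0$ to each path $(s,p,t)$. It induces an arc flow, whose profit is written $\pi(f)$. Its *excess* over a number $v$ is

$$E_v(f)=\sum_{(s,p,t)}(q_s-v)f_{spt}.$$

A *stream* is a path flow that uses one pool $p$ and one terminal. When the terminal is understood, the stream is identified with a vector $z\in\mathbb R_+^{S_p}$. The *volume* of $z$ is $|z|=\sum_sz_s$. If $z\ne0$, its *state* is the pair of its quality and its unit cost,

$$(w,\kappa)=\frac1{|z|}\sum_{s\in S_p}z_s\,(q_s,c_{sp}).$$

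A *designation* declares each pool to be either *free* or *restricted* to one of its incident arcs. A path is *open* if its pool is restricted to an arc of that path. A *delivery* to terminal $t$ is a path flow of one of three kinds:

- **(a)** flow on one open path $(s,r,t)$ with $q_s\in[\ell_t,u_t]$;
- **(b)** a stream to $t$ through a free pool, with quality in $[\ell_t,u_t]$;
- **(c)** the sum of a stream to $t$ through a free pool and flow on one open path $(s,r,t)$, with zero total excess over some $v\in\{\ell_t,u_t\}$, where $v\ne q_s$.

A *simple flow* is a finite sum of deliveries that respects all capacities, and in which all non-zero streams through the same free pool have the same state.

**Lemma 5** *A simple flow $f$ induces a feasible flow $x$.*

*Proof* On every arc $(p,t)$, we have $w_px_{pt}=\sum_sq_sf_{spt}$. If $p$ is free or restricted to an entering arc, this holds because all streams through $p$ have the same quality. If $p$ is restricted to a leaving arc, it holds because all flow through $p$ goes to one terminal. The quality at $t$ is therefore an average of the qualities of the deliveries to $t$, each of which lies in $[\ell_t,u_t]$. □

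### 5.2 Existence of a profitable simple flow

In an optimal flow, two blending pools may correct each other at a terminal, and the profit may be a small difference between large terms. Keeping one of the two compositions and restricting the other pool may then destroy the profit. The remedy is to give each pool a list of 64 alternative mixtures, which serves all its terminals at once. The list comes from a standard covering argument, in the spirit of the kernels of [1].

**Lemma 6** *For every pool $p$ and composition $y$, there is a set $\mathcal N_p$ of at most 64 vectors in the box $[0,y]$, with $y\in\mathcal N_p$, that has the following property. For every $z_0\in[0,y]$ and every function of the form $L(z)=\sum_s(\lambda_0+\lambda_1q_s+\lambda_2c_{sp})z_s$, some $z\in\mathcal N_p$ satisfies*

$$L(z)\ge\frac{L(z_0)+L(y)}3 .$$

*Proof* Map the box to $\mathbb R^3$ by $z\mapsto\sum_sz_s(1,q_s,c_{sp})$, and regard $L$ as a linear function on $\mathbb R^3$. If $\hat y$ is the image of $y$, the image of the box is $\hat y/2+B$, where $B$ is a polytope with $B=-B$. Measure distances in the norm on the span of $B$ whose unit ball is $B$.

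In $\hat y/2+B$, choose a maximal set that contains $\hat y$ and has pairwise distances above $2/3$. The balls of radius $1/3$ around its points are disjoint and lie in $\hat y/2+\frac43B$. A comparison of volumes shows that there are at most $4^3$ points. Let $\mathcal N_p$ consist of one preimage of each, with $y$ as the preimage of $\hat y$.

Let $L^*$ be the maximum of $L$ on $\hat y/2+B$. Then $|L|\le L^*-L(y)/2$ on $B$. By maximality, some chosen point is within distance $2/3$ of a maximizer. Its value is at least

$$L^*-\tfrac23\big(L^*-L(y)/2\big)=\tfrac13\big(L^*+L(y)\big),$$

and $L^*\ge L(z_0)$. □

Fix an optimal flow, with compositions $y^p$ and corresponding lists $\mathcal N_p$. Given $v$, call a stream *one-sided* if its sources all have $q_s\ge v$ or all have $q_s\le v$.

**Lemma 7** *Let $F=\theta y^p$ and $F'=\theta'y^r$ be streams to the same terminal through distinct pools. Assume that $E_v(F)=-E_v(F')<0$ and $\pi(F+F')=4a>0$. Then the following holds, possibly with the roles of $(p,F,\theta)$ and $(r,F',\theta')$ interchanged. There are $z\in\mathcal N_p$, $\lambda\in[0,1]$ and a one-sided stream $G\le F'$ such that*

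$$E_v(\lambda\theta z+G)=0\qquad\text{and}\qquad\pi(\lambda\theta z+G)\ge a .$$

*Proof* Write $E=E_v$, and put $L_\mu=\pi-\mu E$ for real $\mu$. It suffices to find $\mu$, $z\in\mathcal N_p$ and a one-sided stream $G_0\le F'$ with

$$E(\theta z)\,E(G_0)\le0,\qquad L_\mu(\theta z)\ge a,\qquad L_\mu(G_0)\ge a, \tag{6}$$

or the same with the roles interchanged. Indeed, there are then $\lambda,\lambda'\in[0,1]$, one of them equal to 1, for which $\lambda\theta z+\lambda'G_0$ has zero excess. Its profit equals its $L_\mu$-value, which is at least $a$.

Split $F=F_-+F_+$ and $F'=F'_-+F'_+$ according to whether $q_s<v$ or $q_s\ge v$. Since $E(F_-)<0<E(F'_+)$, there are $\mu$ and $\mu'$ with

$$L_\mu(F_-)=a,\qquad L_{\mu'}(F'_+)=a .$$

If $L_{\mu'}(F)\ge a$, then (6) holds for $\mu'$, $y^p$ and $F'_+$. If $L_\mu(F')\ge a$, it holds with the roles interchanged, for $\mu$, $y^r$ and $F_-$.

Assume that neither case occurs. Both $L_\mu$ and $L_{\mu'}$ take the value $4a$ on $F+F'$, so

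$$W:=L_\mu(F_+)=3a-L_\mu(F')>2a,\qquad W':=L_{\mu'}(F'_-)=3a-L_{\mu'}(F)>2a .$$

In particular, $L_\mu(F)=a+W>L_{\mu'}(F)$. As $E(F)<0$, this implies $\mu>\mu'$. Because $E(F_+)\ge0\ge E(F'_-)$, we obtain

$$L_{\mu'}(F_+)\ge W,\qquad L_\mu(F'_-)\ge W' .$$

On streams through a fixed pool to a fixed terminal, $L_\mu$ and $L_{\mu'}$ have the form required in Lemma 6. If $W\ge W'$, that lemma gives $z\in\mathcal N_p$ with

$$L_{\mu'}(\theta z)\ge\frac{L_{\mu'}(F_+)+L_{\mu'}(F)}3\ge\frac{W+3a-W'}3\ge a .$$

Both $F'_+$ and $F'_-$ have $L_{\mu'}$-value at least $a$, and one of them meets the sign condition in (6).

If $W'>W$, the lemma gives $z\in\mathcal N_r$ with $L_\mu(\theta'z)\ge(W'+3a-W)/3\ge a$. Both $F_+$ and $F_-$ have $L_\mu$-value at least $a$, so (6) holds with the roles interchanged. □

**Proposition 3** *One can list in polynomial time a family of designations, one of which admits a simple flow of profit at least $\mathrm{OPT}/(2^{11}\Delta)$.*

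*Proof* Let $A_p$ be the smaller of the sets of arcs entering and leaving $p$, with ties broken arbitrarily. Every path through $p$ contains exactly one arc of $A_p$. Let $d$ be the power of two with $2\Delta\le d<4\Delta$, and let $X_p$, $p\in P$, be pairwise independent and uniform on $\{1,\dots,d\}$. Affine maps over a field of characteristic two provide such variables on a sample space of size $O((|P|+d)^2)$.

Restrict $p$ to the $X_p$-th arc of $A_p$ if $X_p\le|A_p|$, and let $p$ be free otherwise. The family has one designation for each sample point. With probability at least $1/(8\Delta)$, a given pool is free and a given path through another pool is open.

We next extract candidate deliveries from the optimal flow. At a terminal $t$ that receives flow, the shares of the pools form a point of the polytope

$$\Big\{\lambda\in\mathbb R_+^{P_t}:\ \sum_p\lambda_p=1,\ \ \ell_t\le\sum_pw_p\lambda_p\le u_t\Big\}.$$

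Each vertex is supported either on one pool with $w_p\in[\ell_t,u_t]$, or on two pools with $w_p<v<w_r$ and average quality $v\in\{\ell_t,u_t\}$. Hence the optimal path flow $f_{spt}=y_s^px_{pt}$ is a sum of single streams of acceptable quality, and of pairs of streams with opposite non-zero excesses over $\ell_t$ or $u_t$. Discard the terms with non-positive profit. Each remaining single stream is a candidate of kind (b), associated with $z=y^p$.

Replace each remaining pair by the flow $\lambda\theta z+G$ of Lemma 7, and split this flow into candidates. Paths of $G$ with $q_s=v$ are candidates of kind (a). If $G$ has no other paths, then $\lambda\theta z$ is zero or a candidate of kind (b). Otherwise, divide $\lambda\theta z$ among the other paths in proportion to their excesses, which all have the same sign. This gives candidates of kind (c).

Discard the candidates with negative profit. The rest have total profit at least $\mathrm{OPT}/4$. Their sum is at most the optimal path flow on every path, so it respects the capacities.

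Finally, let each pool draw an element of its list uniformly, independently of the designation. Retain a candidate if its single path, when present, is open, and the pool of its stream, when present, is free and has drawn the associated vector $z$. The retained candidates form a simple flow. Each is retained with probability at least $1/(64\cdot8\Delta)$, so the expected profit is at least $\mathrm{OPT}/(2^{11}\Delta)$. □

The lists are used only in this analysis, and the algorithm never computes them.

### 5.3 Computing a simple flow

The states of each free pool are divided into polynomially many cells, and an LP selects a distribution over the cells. The LP solution is rounded by sampling followed by a repair step, as is done for column-sparse packing problems in [5]. A pool may draw on many sources, so its inflow is first cut into pieces with at most three sources each. These can be scaled separately without changing the state.

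**Proposition 4** *Given a designation and a rational $\delta>0$, one can compute in polynomial time a simple flow whose profit is at least $(\pi(f)-\delta)/49$ for every simple flow $f$ of that designation.*

*Proof* Write $f=f_0+f_1$, where $f_0$ collects the deliveries of kind (a). The best simple flow made of such deliveries is found by an LP, and its profit is at least $\pi(f_0)$. It suffices to find a second simple flow of profit at least $(\pi(f_1)-\delta)/48$, and to return the better of the two. Deliveries of negative profit may be assumed absent from $f_1$.

*Outlets.* An *outlet* $o$ of a free pool $p$ is either a terminal $t\in T_p$, or such a terminal together with a number $v\in\{\ell_t,u_t\}$ and an open path $(s,r,t)$ with $q_s\ne v$. These correspond to the kinds (b) and (c). For a state $\sigma=(w,\kappa)$ and an outlet of the second type, put

$$a_o(\sigma)=\frac{v-w}{q_s-v},\qquad g_o(\sigma)=-\kappa-c_{pt}-(c_{sr}+c_{rt})\,a_o(\sigma).$$

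For the first type, put $a_o(\sigma)=0$ and $g_o(\sigma)=-\kappa-c_{pt}$. These affine functions give the flow on the open path and the profit, per unit volume of the stream. The outlet is *admissible* at $\sigma$ if $a_o(\sigma)\ge0$ and $g_o(\sigma)\ge0$, and, for the first type, $\ell_t\le w\le u_t$.

*Cells.* Let $\bar b=\sum_{t\in T}b_t$ and $\eta=\min\{\delta,\min_ib_i\}/\bar b$. The states of $p$ form the polygon $\Omega_p=\operatorname{conv}\{(q_s,c_{sp}):s\in S_p\}$. Let

$$\Gamma=\{0,\eta,2\eta,4\eta,\dots,2^I\eta\},$$

where $I\ge0$ is the least integer for which $2^I\eta$ is an upper bound on all $a_o$ and $g_o$ over $\Omega_p$. The number $I$ is polynomial in the input length.

Consider the lines $w=\ell_t$ and $w=u_t$ for $t\in T_p$, and the level lines of the non-constant functions $a_o$ and $g_o$ at the levels in $\Gamma$. They divide the plane into polynomially many relatively open faces. A *cell* is a non-empty intersection of $\Omega_p$ with the closure of a face. All cells can be computed in polynomial time. For a cell $C$, let $O(C)$ be the set of outlets admissible throughout $C$, and put $\bar a_o=\max_Ca_o$ and $\underline g_o=\min_Cg_o$.

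Let $\sigma\in\Omega_p$, and let $C$ be the cell of the face containing $\sigma$. Any closed half-plane that is bounded by one of the lines and contains $\sigma$ also contains $C$. Therefore, every outlet admissible at $\sigma$ belongs to $O(C)$ and satisfies

$$\bar a_o\le2a_o(\sigma)+\eta,\qquad\underline g_o\ge\big(g_o(\sigma)-\eta\big)/2 . \tag{7}$$

*The LP.* A *plan* for $(p,C)$ consists of inflows $\xi\in\mathbb R_+^{S_p}$ and outflows $\varphi\in\mathbb R_+^{O(C)}$ with equal sums, such that $\xi$ is zero or has its state in $C$. These conditions are linear and homogeneous. The *nominal profit* of the plan is $\sum_o\underline g_o\varphi_o$. Its *nominal load* $\Lambda_i$ at node $i$ is obtained by charging $\xi_s$ to each source $s$, charging $\varphi_o$ to $p$ and to the terminal of $o$, and charging $\bar a_o\varphi_o$ to each node of the open path of $o$.

The LP has one plan and one variable $\lambda_{pC}\ge0$ for each free pool $p$ and each of its cells $C$. It maximizes the total nominal profit subject to

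$$\sum_C\lambda_{pC}=1,\qquad\Lambda_i^{pC}\le\lambda_{pC}\,b_i,\qquad\sum_{p,C}\Lambda_i^{pC}\le b_i \tag{8}$$

for all $p$, $C$ and $i$, as applicable. Denote its optimal value by $U$.

The flow $f_1$ defines one plan for each free pool, in the cell corresponding to its state. Unused pools get the zero plan in any cell. The streams of $f_1$ have total volume at most $\bar b$. By (7), the total nominal load at node $i$ is at most $2b_i+\eta\bar b\le3b_i$, and the nominal profit is at least $(\pi(f_1)-\delta)/2$. Dividing these plans by three, and putting $\lambda_{pC}=1$ on their cells, satisfies (8). Hence

$$U\ge(\pi(f_1)-\delta)/6 . \tag{9}$$

*Rounding.* Take an optimal LP solution. Each free pool $p$ independently selects a cell $C$ with probability $\lambda_{pC}$, and divides the corresponding plan by $\lambda_{pC}$. Plans with $\lambda_{pC}=0$ are zero by (8), so the expected nominal profit is $U$. Let $Y_{pi}b_i$ be the nominal load at $i$ of the plan selected by $p$. Then (8) gives

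$$Y_{pi}\le1,\qquad\sum_p\mathbb E\,Y_{pi}\le1 .$$

Let $(\xi,\varphi)$ be a non-zero selected plan, and let $\sigma$ be the state of $\xi$. The compositions with state $\sigma$ form a polytope defined by non-negativity and three equations. By Carathéodory's theorem, $\xi$ can thus be written in polynomial time as a sum of at most $|S_p|$ vectors $\xi^j$, each with state $\sigma$ and at most three non-zero entries. Fix one such decomposition for each plan.

For each $j$ and $o$, form the delivery to outlet $o$ whose stream is $(\varphi_o/|\xi|)\,\xi^j$. Its open path, if any, carries $a_o(\sigma)$ times the volume of the stream. Since $\sigma\in C$, each of these deliveries has non-negative profit. Together they earn at least the nominal profit of the plan, and load no node beyond its nominal load. Each delivery meets at most seven nodes: four sources, two pools and a terminal.

For a delivery $D$ formed at pool $p$, let

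$$X_D=\sum_{i\text{ met by }D}\ \sum_{p'\ne p}Y_{p'i},$$

and multiply $D$ by $1/(1+X_D)$. If $D$ meets $i$, then $1+X_D\ge\sum_{p'}Y_{p'i}$, so the scaled deliveries respect all capacities. Scaling does not change states, and the result is a simple flow.

For $X\ge0$, the inequality $1/(1+X)\ge(15-X)/64$ is equivalent to $(X-7)^2\ge0$. The profit of the simple flow is therefore at least

$$\Phi=\sum_D\pi(D)\,\frac{15-X_D}{64}.$$

Conditionally on the selection at $p$, each delivery formed at $p$ has $\mathbb E\,X_D\le7$. Hence $\mathbb E\,\Phi\ge U/8$.

The variable $\Phi$ is a sum of polynomially many terms, each depending on the selections of at most two pools. Its conditional expectations can thus be computed exactly. Fixing the selections one at a time, without decreasing the conditional expectation, gives $\Phi\ge U/8$. By (9), this is at least $(\pi(f_1)-\delta)/48$. □

**Theorem 3** *On collinear instances, the POOLING PROBLEM has a deterministic polynomial algorithm with ratio $2^{17}\Delta$.*

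*Proof* Compute $\zeta$ from Proposition 1. If $\zeta=0$, the zero flow is optimal. Otherwise, apply Proposition 4 with $\delta=\zeta/(2^{14}\Delta)$ to every designation listed in Proposition 3, and return the best flow found. It is feasible by Lemma 5. Since $\zeta\le\mathrm{OPT}$, its profit is at least

$$\frac1{49}\cdot\frac78\cdot\frac{\mathrm{OPT}}{2^{11}\Delta}\ge\frac{\mathrm{OPT}}{2^{17}\Delta}.\qquad\square$$

The running time is polynomial even when $\Delta$ is unbounded.

## 6 Conclusions and open questions

Assume P ≠ NP, and consider instances with one quality parameter. For every fixed $m\ge2$, Theorems 1 and 3 place the infimum of the ratios attainable in polynomial time for $\Delta\le m$ between $m$ and $2^{17}m$. For at most $m\ge3$ sources, they place it between $m-1$ and $2^{17}m$. The LP case $\Delta=1$ of [11] thus degrades linearly. With two quality parameters, Theorem 2 excludes every constant ratio already at $\Delta=2$.

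The theorems also give a classification by the sizes of $S$, $T$ and $K$.

**Corollary 2** *Assume P ≠ NP, and let $s_{\max},t_{\max},k_{\max}\in\{1,2,\dots\}\cup\{\infty\}$. The POOLING PROBLEM with $|S|\le s_{\max}$, $|T|\le t_{\max}$ and $|K|\le k_{\max}$ has a polynomial algorithm with constant ratio if and only if at least one of the following holds:*

1. *$t_{\max}<\infty$;*
2. *$s_{\max}\le2$;*
3. *$k_{\max}=1$ and $s_{\max}<\infty$.*

*Proof* Proposition 1 covers the first case. In the other two, the instances are collinear with $\Delta\le s_{\max}$, and Theorem 3 applies.

If none of the conditions holds, then $t_{\max}=\infty$ and $s_{\max}\ge3$. Either $k_{\max}\ge2$ and Theorem 2 applies, or $s_{\max}=\infty$ and Corollary 1 applies. □

Three questions remain. The first is the constant between $\Delta$ and $2^{17}\Delta$, and in particular the best ratio for two sources. The second concerns costs that are determined by prices at the sources and terminals. The network $D_2$ has such costs, but $D_1$ does not, and it is open here whether Theorem 1 holds under this restriction. Finally, the pools in $D_1$ have small in-degrees and large out-degrees. Theorem 3 applies equally when only the out-degrees are bounded, but a matching lower bound for that class is not proved.
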